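\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsthm, amsmath, amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{theor}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sort}{sort}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{How many ReLU units is an activation function worth?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of replacing a piecewise linear activation function with $M$ breakpoints by the ReLU. For networks with $U$ units in $L$ hidden layers, we prove that the number of ReLU units needed for arbitrarily accurate simulation is, in the worst case,
$$\Theta\big(\sqrt{ULM}+U\ln(M+1)\big),$$
with absolute constants. Thus a unit is worth about $\sqrt M$ ReLU units in a narrow network, however deep, but only about $\ln M$ in a wide one. For sufficiently wide networks we attain the logarithmic rate by an exact simulation.
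\end{abstract}

\section{Introduction}
Approximation theory of deep networks is largely a theory of the ReLU function $\sigma(x)=\max(0,x)$. Yarotsky \cite[Proposition 1]{Y} justifies this focus by a simulation. If $\rho$ is continuous and piecewise linear with $M$ breakpoints, then each $\rho$-unit can be replaced by $M+1$ ReLU units, so the choice of $\rho$ changes complexity only by a constant factor.

In this paper we ask what this factor really is. The question matters when $M$ is large, as for finely tabulated or learned activation functions. For a single unit the answer is known. Two hidden layers of width $O(\sqrt M)$ implement any linear spline with $M$ breakpoints (see \cite{DDFHP,SYZ}), and a parameter count shows that this order is optimal. Replacing the units one by one therefore turns a $\rho$-network with $U$ units into a ReLU network with $O(U\sqrt M)$ units.

This construction stores the same function $U$ times, and one may hope to store it once. Another result of \cite{Y}, Theorem 2, points in this direction: it saves a logarithmic factor by letting many subintervals share a ``cache'' of subnetworks. However, that cache serves only one request in each evaluation of the network. We have $U$ requests, which may all concern the same part of $\rho$ and may depend on each other's answers. The standard lower bounds say little about the price of these conflicts. Counting the parameters of $\rho$ gives $\sqrt M$ only once, and counting linear regions \cite{MPCB,T} gives $U\log_2(M+1)$.

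We close this gap for all $U$, $M$ and all numbers $L$ of hidden layers. Section \ref{sec:model} describes the model. Section \ref{sec:upper} contains the upper bounds.
\begin{itemize}
\item In Subsection \ref{sec:one} we put the two-layer representation of splines in a form in which all splines of a given size use the same nonlinear parts (Proposition \ref{p:form}).
\item In Subsection \ref{sec:shared} we construct a cache that serves a whole layer at once. It follows that $O(\sqrt{ULM}+U\ln(M+1))$ ReLU units simulate any $\rho$-network, with any accuracy (Theorem \ref{t:upper}).
\item In Subsection \ref{sec:exact} we show that $O(U\ln(M+1))$ units suffice for an exact simulation if the average width exceeds a fixed power of $M+1$ (Theorem \ref{t:exact}).
\end{itemize}
Section \ref{sec:lower} contains the matching lower bounds.
\begin{itemize}
\item In Subsection \ref{sec:regions} we check that region counting gives the term $U\log_2(M+1)$ for every $\rho$ (Proposition \ref{p:regions}).
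\item In Subsection \ref{sec:windows} we prove that the term $\sqrt{ULM}$ is necessary (Theorem \ref{t:lower}). It can far exceed the bounds given by counting parameters or regions. The proof uses the fact that the gradient of a network with respect to its weight matrix has rank one.
\end{itemize}
Section \ref{sec:discus} discusses the consequences and the remaining questions.

The closest earlier results known to us concern ``mass production'' by Boolean circuits \cite{Uh,P}. Uhlig \cite{Uh} showed that any Boolean function of $n$ variables can be evaluated at $2^{o(n/\log n)}$ unrelated arguments by a circuit asymptotically no larger than is needed, in the worst case, for one argument. Our bounds show that ReLU units obey a different law: up to a saturation point, $k$ evaluations cost $\sqrt k$ times as much as one.

\section{The network model}\label{sec:model}
We use the model of \cite{Y}. A hidden unit of a \emph{$\rho$-network} applies $\rho$ to an affine function of the inputs and of units in any earlier layers. The output is an affine function of all inputs and units. Auxiliary networks may have several outputs. We measure complexity by the number of hidden units, so affine operations are free. Throughout, $\rho:\mathbb R\to\mathbb R$ is continuous and piecewise linear, and $M\ge1$. We write $\rho^{\times k}(\mathbf x)=(\rho(x_1),\ldots,\rho(x_k))$.

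For a map $f$ on a compact set, let $\mathcal N(f,\epsilon)$ be the least number of hidden units in a ReLU network approximating $f$ with uniform error at most $\epsilon$, as in \cite[Section 4.3]{Y}. Set
$$\mathcal N(f)=\sup_{\epsilon>0}\mathcal N(f,\epsilon).$$
This number of units suffices for every accuracy, and it is a lower bound for the size of an exact implementation. If $f$ takes values in the domain of $g$, then
\begin{equation}\label{e:comp}
\mathcal N(g\circ f)\le\mathcal N(g)+\mathcal N(f).
\end{equation}
Indeed, we can first choose a network for $g$, which is Lipschitz on the whole space, and then a sufficiently accurate network for $f$.

For $1\le L\le U$, let $\mathcal C(U,L,M)$ be the largest value of $\mathcal N(f)$ over all $\rho$ with at most $M$ breakpoints and all $f:[0,1]^d\to\mathbb R$ implemented by $\rho$-networks with at most $U$ units in at most $L$ hidden layers. The dimension $d$ is arbitrary, and by rescaling we may use any other cube. Our main result is
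\begin{equation}\label{e:main}
\mathcal C(U,L,M)=\Theta\big(\sqrt{ULM}+U\ln(M+1)\big).
\end{equation}

We will need two tools. The first is the two-unit network
$$\clip(z,g)=\sigma(z+g)-\sigma(z-g)-g,\qquad g\ge0,$$
which projects $z$ to $[-g,g]$. It returns $0$ if $g=0$ and $z$ if $g\ge|z|$. The second is sorting. Denote by $\sort\mathbf x$ the nondecreasing rearrangement of $\mathbf x$. This map is 1-Lipschitz in the maximum norm.

\begin{prop}\label{p:sort}
Each of the following can be done exactly, for all $\mathbf x\in\mathbb R^k$, by a ReLU network with $O(k\ln(k+1))$ units, where the constant is absolute:
\begin{itemize}
\item[a)] computing $\sort\mathbf x$ from $\mathbf x$;
\item[b)] computing $\rho^{\times k}(\mathbf x)$ from $\mathbf x$ and $\rho^{\times k}(\sort\mathbf x)$.
\end{itemize}
\end{prop}
\begin{proof}
a) By the theorem of Ajtai, Koml\'os and Szemer\'edi \cite{AKS}, $k$ numbers can be sorted by a fixed sequence of $O(k\ln k)$ comparators $(u,v)\mapsto(\min(u,v),\max(u,v))$. A comparator needs the single unit $\sigma(u-v)$.

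b) Let $\Lambda$ be a Lipschitz constant of $\rho$. The function $h(t)=\rho(t)+\Lambda t$ is nondecreasing and $2\Lambda$-Lipschitz. If a comparator has outputs $\alpha\le\beta$ and $u$ is either of its inputs, then
$$h(u)=\min\big(h(\beta),\,h(\alpha)+2\Lambda(u-\alpha)\big),$$
as one checks for $u=\alpha$ and $u=\beta$. We sort $\mathbf x$ and use this identity to carry the values of $h$ backwards through the comparators.
\end{proof}

\section{Upper bounds}\label{sec:upper}

\subsection{A common form for linear splines}\label{sec:one}
Fix an integer $n\ge2$ and let $\tau_i=1+\frac{i}{3n}$. Define
$$F(u,w)=\big(w,\sigma(u-\tau_0w),\ldots,\sigma(u-\tau_{3n-1}w)\big),\qquad G(\mathbf y)=\sum_i(-1)^i\sigma(y_i).$$
Both maps are Lipschitz and positively homogeneous. For an $8n\times(3n+1)$ matrix $S$, set
$$\Psi_S(u)=G\big(SF(u,1)\big),\qquad u\in[1,2].$$
The next proposition is a variant of the constructions in \cite{DDFHP,SYZ}.

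\begin{prop}\label{p:form}
Let $f$ be continuous with at most $n^2$ linear pieces on a segment $I\subset[1,2]$. Then there are matrices $S,S'$ such that $\Psi_S(I)\subset[1,2]$ and $f=\Psi_{S'}\circ\Psi_S$ on $I$.
\end{prop}
\begin{proof}
A continuous function with $p$ linear pieces on a segment is a sum of $p+1$ terms of the form $\pm\sigma(\alpha x+\beta)$. It is therefore the composition of $G$ with an affine map into $\mathbb R^N$, for any $N\ge2(p+1)$.

Adding nodes if necessary, let $x_0<\ldots<x_{n^2}$ be the nodes of $f$, including the ends of $I$. For $l=0,\ldots,n$, let $f_l$ be the spline that agrees with $f$ at the nodes $x_i$ with $\lfloor i/n\rfloor=l$ and vanishes at the other nodes. Then $f=\sum_lf_l$. The function $f_l$ is supported on
$$J_l=[x_{\max(nl-1,0)},\,x_{\min(nl+n,n^2)}]$$
and has at most $n+1$ pieces there. Hence $f_l=G\circ\mathbf a_l$ on $J_l$, with an affine map $\mathbf a_l$ into $\mathbb R^{4n}$.

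The segments $J_l$ with even $l$ are disjoint. Define $\mathbf g_0:I\to\mathbb R^{4n}$ to be $\mathbf a_l$ on each of them. In a gap between two of them, let $\mathbf g_0$ vanish at the midpoint and be linear on both halves. Beyond the extreme segments, continue it by constants. Since $f_l$ vanishes at the ends of $J_l$ interior to $I$ and $G$ is homogeneous, $G\circ\mathbf g_0$ vanishes outside these segments. Thus $G\circ\mathbf g_0=\sum_{l\text{ even}}f_l$. Define $\mathbf g_1$ likewise for odd $l$. Then $f=G\circ\mathbf g$, where $\mathbf g=(\mathbf g_0,\mathbf g_1)$.

The map $\mathbf g$ has at most $2(n+1)+(n-1)=3n+1$ nodes, including the ends of $I$, and we may assume that it has exactly that many. Let $\phi:I\to[1,2]$ be the increasing spline sending them to $\tau_0,\ldots,\tau_{3n}$. The components of $F(\cdot,1)$ span the splines with nodes $\tau_i$, so $\mathbf g\circ\phi^{-1}=S'F(\cdot,1)$ for some $S'$, and $f=\Psi_{S'}\circ\phi$. Finally, $\phi$ has $3n$ pieces and $2(3n+1)\le8n$, so $\phi=\Psi_S$ on $I$ for some $S$.
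\end{proof}

\subsection{Fast simulation using a shared cache}\label{sec:shared}

\begin{theor}\label{t:upper}
There is an absolute constant $c$ such that, for any $\rho$ with at most $M$ breakpoints and on any cube in $\mathbb R^k$,
\begin{equation}\label{e:layer}
\mathcal N(\rho^{\times k})\le c\big(\sqrt{kM}+k\ln(M+1)\big).
\end{equation}
Consequently, $\mathcal C(U,L,M)\le c\big(\sqrt{ULM}+U\ln(M+1)\big)$.
\end{theor}

The idea is to cut the domain of $\rho$ by $k$ separators into segments with about $M/k$ pieces each. By Proposition \ref{p:form}, the restriction of $\rho$ to the $b$'th segment is described by matrices of size about $\sqrt{M/k}$. We must apply the right matrix to each argument, although any number of arguments may fall in one segment.

To this end we sort the arguments together with the separators. The $j$'th smallest argument, if it lies in the $b$'th segment, lands in position $j+b$. We therefore connect position $j+b$ to output $j$ through the $b$'th matrix, for all $j$ and $b$. Output $j$ then also receives unwanted signals, which we suppress by a separation of scales, as in approximate bilinear algorithms \cite{B}. Signals from later positions are negligible because later arguments are sent with much smaller amplitudes. Signals from earlier positions are negligible because the connection weights grow rapidly with $b$.

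\begin{lemma}\label{l:cache}
Let $t_1<\ldots<t_k$, and let $b(x)$ be the number of these points that are less than $x$. Let $S_0,\ldots,S_k$ be $8n\times(3n+1)$ matrices and let $\eta,\epsilon\in(0,1)$. There is a ReLU network with $O(kn+k\ln(k+1))$ units, the constant being absolute, with the following property. Given $x_1\le\ldots\le x_k$ and $\mathbf u\in[1,2]^k$, it outputs $y_1,\ldots,y_k$ such that
$$|y_j-\Psi_{S_{b(x_j)}}(u_j)|\le\epsilon\quad\text{for every $j$ with }\min_i|x_j-t_i|\ge\eta.$$
\end{lemma}
\begin{proof}
Let $\kappa\in(0,\frac16)$ be small. Define recursively
$$\delta_1=\frac\eta3,\qquad R_j=\frac1{\kappa\delta_j},\qquad \delta_{j+1}=\kappa\delta_jR_j^{-k}.$$
Put $x_j'=x_j-\delta_ju_j$. Since $\delta_j\ge2\delta_{j+1}$, the numbers $x'_j$ are still nondecreasing. Consider the vector
$$D(\mathbf u)=\sort(\mathbf x,\mathbf t)-\sort(\mathbf x',\mathbf t)\in\mathbb R^{2k}.$$
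Fix $j$ with $\min_i|x_j-t_i|\ge\eta$ and write $b=b(x_j)$. The points $x_j$ and $x_j'$ lie on the same side of every separator. Hence the first sorted list consists of a rearrangement of $x_1,\ldots,x_{j-1},t_1,\ldots,t_b$, followed by $x_j$, followed by a rearrangement of the other entries, and the same holds for the second list with $\mathbf x'$ in place of $\mathbf x$. As sorting is 1-Lipschitz,
\begin{equation}\label{e:D}
D_{j+b}(\mathbf u)=\delta_ju_j,\qquad
|D_p(\mathbf u)|\le\begin{cases}2,&p<j+b,\\2\delta_{j+1},&p>j+b.\end{cases}
\end{equation}
Note that this does not require the other arguments to be far from the separators.

The network computes $D(\mathbf u)$ and $D(\mathbf 1)$, where $\mathbf 1=(1,\ldots,1)$. It then computes the $2k$ vectors $F_p=F(D_p(\mathbf u),D_p(\mathbf 1))$ and, for each $j$, the two numbers
$$Q_j=G\Big(\frac1{\delta_j}\sum_{a=0}^kR_j^aS_aF_{j+a}\Big),\qquad
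P_j=\frac1{\delta_j}\sum_{a=0}^kR_j^aD_{j+a}(\mathbf 1).$$
This takes three sortings, $2k$ copies of $F$ and $k$ copies of $G$, which is within the stated number of units.

Return to our fixed $j$. By \eqref{e:D} and homogeneity, $F_{j+b}=\delta_jF(u_j,1)$. A term with $a<b$ contributes $O(R_j^{b-1}/\delta_j)=O(\kappa R_j^b)$, and a term with $a>b$ contributes $O(R_j^k\delta_{j+1}/\delta_j)=O(\kappa)$. Here the constants depend only on $k$, $n$ and the matrices. Since $G$ is homogeneous and Lipschitz,
$$(Q_j,P_j)=R_j^b(\alpha,\beta),\qquad \alpha=\Psi_{S_b}(u_j)+O(\kappa),\quad\beta=1+O(\kappa).$$
Choose $\kappa$ so small that always $|\alpha-\Psi_{S_b}(u_j)|\le\epsilon$ and $|\beta-1|\le\frac12$. Let $A$ be a uniform bound for $|\alpha|$ and $\beta$.

It remains to remove the factor $R_j^b$. Let $h$ run through the powers of two not exceeding $k$, in decreasing order. For each $h$, compute $g=4A\sigma(P_j-R_j^h/4)$ and apply the map
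$$z\mapsto z-(1-R_j^{-h})\clip(z,g)$$
to both $Q_j$ and $P_j$. Suppose that the current pair is $R_j^e(\alpha,\beta)$ with an integer $e\ge0$. If $e<h$, then $g=0$ because $R_j\ge6$, and nothing changes. If $e\ge h$, then $g\ge AR_j^e$, and $e$ is replaced by $e-h$. After the last step $e=0$, and we output $y_j=Q_j=\alpha$. This takes $O(\ln(k+1))$ units for each $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
If $k>M$, we can split the arguments into at most $2k/M$ groups of size at most $M$. It therefore suffices to prove \eqref{e:layer} for $k\le M$. By rescaling, Proposition \ref{p:sort} and \eqref{e:comp}, we may also assume that $1\le x_1\le\ldots\le x_k\le2$.

Choose a set of $k$ separators in $(1,2)$, none of them a breakpoint, that cuts $[1,2]$ into segments $I_0,\ldots,I_k$ on each of which $\rho$ has at most $M/k+2$ pieces. Let $n=\lceil\sqrt{M/k+2}\,\rceil$. By Proposition \ref{p:form}, $\rho=\Psi_{S_b'}\circ\Psi_{S_b}$ on $I_b$. Apply Lemma \ref{l:cache} with the matrices $S_b$ and $\mathbf u=\mathbf x$. Project its outputs to $[1,2]$ and use them as $\mathbf u$ in a second application, with the same $\mathbf x$ and the matrices $S'_b$. The functions $\Psi_{S'_b}$ are Lipschitz. Hence, for any $\eta,\epsilon>0$, we obtain a network whose $j$'th output is within $\epsilon$ of $\rho(x_j)$ unless $x_j$ is within $\eta$ of a separator. It has
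$$O(kn+k\ln(k+1))=O\big(\sqrt{kM}+k\ln(M+1)\big)$$
units.

We remove the exception by the median device of \cite{LSYZ}. By slightly moving the separators, choose three disjoint sets as above. Take $\eta$ so small that no point is within $\eta$ of two of these sets. For each $j$, at least two of the three resulting networks are accurate, and so the median of their $j$'th outputs is accurate. The medians cost $O(k)$ units. This proves \eqref{e:layer}.

Finally, consider a $\rho$-network with layers of sizes $k_1,\ldots,k_L$. Each layer appends to the values already computed the result of applying $\rho^{\times k_l}$ to an affine function of them. All these values are bounded. The bound on $\mathcal C$ now follows from \eqref{e:comp}, \eqref{e:layer} and $\sum_l\sqrt{k_l}\le\sqrt{UL}$.
\end{proof}

\subsection{Exact simulation of wide networks}\label{sec:exact}
In the preceding construction the unwanted signals are small but not zero. In wide layers we can eliminate them altogether.

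\begin{theor}\label{t:exact}
There are absolute constants $c,c_1$ such that, if $\rho$ has $M$ breakpoints, any $\rho$-network with $U$ units in $L$ hidden layers coincides on the whole input space with a ReLU network having at most $c\big(U+L(M+1)^{c_1}\big)\ln(M+1)$ units.
\end{theor}

The main step is to multiply a long vector by one of $M+1$ arbitrary real numbers at a logarithmic cost per coordinate. We use points on a sphere, as in the constructions of Behrend \cite{Be} and Ruzsa and Szemer\'edi \cite{RS}, and thick slabs, as in Fischer et al.\ \cite{F}.

\begin{lemma}\label{l:mult}
There is an integer $K$, with $M+1\le K\le(M+1)^{O(1)}$, such that for any reals $s_0,\ldots,s_M$ some ReLU network with $O(K\ln(M+1))$ units has the following property. On inputs $\mathbf v\in\mathbb R^K$ and $g_0,\ldots,g_M$, it outputs $s_i\mathbf v$ whenever $g_i\ge\|\mathbf v\|_\infty$ and $g_j=0$ for all $j\ne i$.
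\end{lemma}
\begin{proof}
Let $q\ge2$ be the least integer such that, with $n=q^2$, we have $q^{n/2}2^{-n}n^{-2}\ge M+1$. The logarithm of the left side is asymptotic to $\frac12q^2\ln q$, so $n\ln q=O(\ln(M+1))$.

A Hamming ball of radius $n/2$ in $\{0,\ldots,q-1\}^n$ has at most $2^nq^{n/2}$ elements. A greedy choice thus gives at least $q^{n/2}2^{-n}$ vectors, any two differing in more than $n/2$ coordinates. Their squared Euclidean norms take at most $n^2$ values, so we can select $\mathbf e_0,\ldots,\mathbf e_M$ of equal norm. For $j\ne i$,
\begin{equation}\label{e:sphere}
\langle\mathbf e_i,\mathbf e_i-\mathbf e_j\rangle=\tfrac12|\mathbf e_i-\mathbf e_j|^2\in\big(\tfrac n4,\tfrac{n^2}2\big).
\end{equation}
Index the coordinates of $\mathbf v$ by $\mathbf p\in(\mathbb Z/n^2\mathbb Z)^n$, so that $K=n^{2n}$ has the required size. Define the fixed linear map
$$(B\mathbf v)_{\mathbf p}=\sum_{j=0}^Ms_jv_{\mathbf p-\mathbf e_j}.$$
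Given $i$, divide $[0,n^2)$ into $4n$ half-open intervals of length $n/4$, and color $\mathbf p$ by the interval containing $\langle\mathbf e_i,\mathbf p\rangle\bmod n^2$. By \eqref{e:sphere}, the points $\mathbf p$ and $\mathbf p+\mathbf e_i-\mathbf e_j$ have different colors for $j\ne i$. Let $\mathbf v^\gamma$ be obtained from $\mathbf v$ by zeroing the coordinates whose color is not $\gamma$. Then
\begin{equation}\label{e:isolate}
(B\mathbf v^\gamma)_{\mathbf p+\mathbf e_i}=s_iv_{\mathbf p}\quad\text{for all $\mathbf p$ of color $\gamma$}.
\end{equation}

We implement this using \emph{switches}. For $J\subset\{0,\ldots,M\}$ and a quantity $z$ with $|z|\le\Lambda\|\mathbf v\|_\infty$, the switch $\clip(z,\Lambda\sum_{j\in J}g_j)$ returns $z$ if $i\in J$ and $0$ otherwise. For each $i$, all quantities below are linear in $\mathbf v$, so one sufficiently large $\Lambda$ serves throughout.

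With $4nK$ switches we form all the vectors $\mathbf v^\gamma$. With $4nK$ more we retain in each $B\mathbf v^\gamma$ only the coordinates appearing in \eqref{e:isolate}. The sum over $\gamma$ is $s_i\mathbf v$ with its indices shifted by $\mathbf e_i$. We undo the shift in $n\lceil\log_2q\rceil$ steps, one for each binary digit of each coordinate of $\mathbf e_i$. Each step either applies a fixed permutation $\Pi$ to the current vector $\mathbf z$ or leaves it unchanged, depending on $i$. This takes $K$ switches, applied to $\Pi\mathbf z-\mathbf z$. The total is $O(Kn\ln q)$ units.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exact}]
Split each layer into batches of $MK$ arguments, padding the last batch with zeros. It suffices to evaluate $\rho$ on one batch with $O(MK\ln(M+1))$ units.

Append $K$ copies of each breakpoint to the batch. Sort the resulting $2MK$ numbers and cut the list into $2M$ blocks of length $K$. Consider a block with least entry $\alpha$ and greatest entry $\beta$. No breakpoint lies in $(\alpha,\beta)$, since otherwise the block would contain its $K$ copies as well as $\alpha$ and $\beta$. So the block lies in one of the closed intervals of linearity $I_0,\ldots,I_M$ of $\rho$, say in $I_i$.

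Let $s_j$ be the slope of $\rho$ on $I_j$, let $\pi_j$ be the projection to $I_j$, and put $g_j=\pi_j(\beta)-\pi_j(\alpha)$. Then $g_i=\beta-\alpha$ and $g_j=0$ for $j\ne i$. These numbers and $\rho(\alpha)$ take $O(M)=O(K)$ units to compute. Applying Lemma \ref{l:mult} to the differences $x-\alpha$, we obtain $\rho(x)=\rho(\alpha)+s_i(x-\alpha)$ for all entries $x$ of the block. Proposition \ref{p:sort}b) restores the original order. As $\ln(2MK)=O(\ln(M+1))$, the total size is as required.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Counting linear regions}\label{sec:regions}
We first adapt the standard region count \cite{MPCB} to approximate simulation.

\begin{prop}\label{p:regions}
Let $\rho$ have exactly $M$ breakpoints, all interior to a segment $I$, and let $f(\mathbf x)=\sum_{j=1}^U\rho(x_j)$ on $I^U$. Then $\mathcal N(f)\ge U\log_2(M+1)$.
\end{prop}
\begin{proof}
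The hyperplanes on which some $x_j$ equals a breakpoint cut $I^U$ into $(M+1)^U$ boxes. Choose an interior point in each box, generically, so that no segment joining two chosen points passes through an intersection of two hyperplanes. Each such segment crosses a hyperplane, and the slope of $f$ changes there. So for some $\epsilon>0$, the function $f$ is not within $\epsilon$ of an affine function on any of these segments.

A ReLU network with $N$ units divides the space into at most $2^N$ convex sets, according to which units are positive, and is affine on each. If it $\epsilon$-approximates $f$, no such set contains two chosen points. Hence $2^N\ge(M+1)^U$.
\end{proof}

\subsection{Limits to sharing within and between layers}\label{sec:windows}

\begin{theor}\label{t:lower}
There is an absolute constant $c>0$ such that $\mathcal C(U,L,M)\ge c\sqrt{ULM}$ for all $M\ge1$ and $1\le L\le U$.
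\end{theor}

We will construct a family of small cubes, called windows, such that every small ReLU network is affine on one of them. On the other hand, one layer of $\rho$-units will stretch each window to a cube containing the whole family. Iterating this layer forces a simulating network to pay the same price $L$ times.

Fix positive integers $d,m$ and put $k=2d-1$. Choose vectors $\mathbf v_1,\ldots,\mathbf v_k\in[-1,1]^d$ such that any $d$ of them are linearly independent and $\mathbf v_1,\mathbf v_3,\ldots,\mathbf v_k$ is the standard basis. Write $j(i)=\lceil i/2\rceil$. For a table $\theta\in\Omega=[0,\frac1{8k}]^{k\times m}$ and a number $\delta\in(0,\frac18]$, the \emph{windows} are the cubes
$$\mathbf c_{\mathbf a}(\theta)+[-\delta,\delta]^d,\qquad
\mathbf c_{\mathbf a}(\theta)=\mathbf a+\sum_{i=1}^k\theta_{i,a_{j(i)}}\mathbf v_i,\qquad\mathbf a\in\{1,\ldots,m\}^d.$$
The choice of the $\mathbf v_i$ ensures that the position of a window in \emph{every} direction depends on many entries of the table.

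\begin{lemma}\label{l:window}
Let $s$ be a positive integer with $s+2d\le d\sqrt m/11$. Then there are $\theta$ and $\delta$ such that, for every ReLU network with $d$ inputs and at most $s$ units, there is a window on which all its units are affine.
\end{lemma}

The proof uses three standard facts of semialgebraic geometry (see \cite[Chapters 3, 6, 7]{vdD}).
\begin{itemize}
\item[(i)] A semialgebraic surjection has a semialgebraic right inverse.
\item[(ii)] A semialgebraic map on a cube is $C^1$ on an open subset of full measure.
\item[(iii)] For a semialgebraic family of functions on a segment there is a number $N$ such that, for each function, removing at most $N$ points leaves intervals on which it is continuous and monotone.
\end{itemize}

\begin{proof}
Suppose that the claim fails for all $\theta$ and $\delta$. We may consider only networks with exactly $s$ ordered units, each connected to all earlier ones. We write their weights as an $s\times(s+d+1)$ matrix $w$ with zeros at the forbidden connections. Its rows correspond to the units, and its columns to the units, the inputs and the constant $1$.

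\emph{Step 1: an equation for each window.} Given $\theta,\delta$, take a network violating the claim. On the window with index $\mathbf a$, consider the first unit that is not affine. Each earlier unit acts there as the identity or as zero. Let $\pi_{\mathbf a}$ record these alternatives and the index of the first non-affine unit. Replacing the earlier activations accordingly, we express the argument of that unit as a polynomial $H_{\pi_{\mathbf a}}(w,\mathbf x)$, affine in $\mathbf x$. It changes sign on the window. Hence there is $\mathbf e_{\mathbf a}\in[-\delta,\delta]^d$ such that
\begin{equation}\label{e:hit}
H_{\pi_{\mathbf a}}\big(w,\mathbf c_{\mathbf a}(\theta)+\mathbf e_{\mathbf a}\big)=0,\qquad\nabla_{\mathbf x}H_{\pi_{\mathbf a}}\ne0.
\end{equation}
There are finitely many possible $\pi_{\mathbf a}$, so these conditions are semialgebraic. By (i), we can choose $w$ and all $\pi_{\mathbf a},\mathbf e_{\mathbf a}$ satisfying them as semialgebraic functions of $(\theta,\delta)$.

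The components of $\mathbf e_{\mathbf a}$ are bounded by $\delta$. Applying (iii) on lines parallel to the axes of $\Omega$, we see that their partial derivatives in $\theta$ have $L^1(\Omega)$-norms $O(\delta)$. Here and below in this proof, the constants are independent of $\delta$. By (ii), for each $\delta$ there is therefore an interior point $\theta$ near which all $\pi_{\mathbf a}$ are constant and $w,\mathbf e_{\mathbf a}$ are $C^1$, and at which all these derivatives are $O(\delta)$.

\emph{Step 2: differentiation.} Let $A(z)$ be the derivative of $w$ at this point in the direction $z\in\mathbb R^{k\times m}$. It is a matrix depending linearly on $z$, and it is the same for all windows. By the chain rule, the derivative of $H_{\pi_{\mathbf a}}$ with respect to a weight $w_{gh}$ is a product $p_gq_h$. Here $q_h$ is the value at node $h$, and $p_g$ is the derivative of $H_{\pi_{\mathbf a}}$ with respect to the bias of unit $g$. Differentiating \eqref{e:hit} and dividing by $|\nabla_{\mathbf x}H_{\pi_{\mathbf a}}|$, we find vectors $\mathbf p_{\mathbf a}\in\mathbb R^s$, $\mathbf q_{\mathbf a}\in\mathbb R^{s+d+1}$ and unit vectors $\boldsymbol\nu_{\mathbf a}\in\mathbb R^d$ with
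\begin{equation}\label{e:rankone}
\mathbf p_{\mathbf a}^TA(z)\mathbf q_{\mathbf a}=\sum_{i=1}^k\langle\boldsymbol\nu_{\mathbf a},\mathbf v_i\rangle z_{i,a_{j(i)}}+O(\delta|z|).
\end{equation}
Set $r=\lceil d/2\rceil$ and expand $(\mathbf p^TA(z)\mathbf q)^r$ in monomials in $\mathbf p$ and $\mathbf q$. This shows that the $r$'th powers of the left sides of \eqref{e:rankone}, as polynomials in $z$, span a space of dimension at most
\begin{equation}\label{e:dim}
\binom{s+r-1}r\binom{s+d+r}r\le\binom{s+2d}r^2\le\Big(\frac{2e(s+2d)}d\Big)^{2r}.
\end{equation}
Let $\delta\to0$ along a sequence for which all $\boldsymbol\nu_{\mathbf a}$ converge, and keep the same notation for the limits. Rank cannot increase in a limit. So \eqref{e:dim} also bounds the dimension of the span of the powers $\ell_{\mathbf a}^r$, where
$$\ell_{\mathbf a}(z)=\sum_{i=1}^k\langle\boldsymbol\nu_{\mathbf a},\mathbf v_i\rangle z_{i,a_{j(i)}}.$$

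\emph{Step 3: many independent powers.} An index $\mathbf a$ agrees in at least $r$ coordinates with at most $2^dm^{d-r}$ indices. A greedy choice thus gives a set $\mathcal A$ of at least $m^r2^{-d}\ge(m/4)^r$ indices, any two of which agree in fewer than $r$ coordinates.

Let $\mathbf a\in\mathcal A$. The unit vector $\boldsymbol\nu_{\mathbf a}$ is orthogonal to at most $d-1$ of the $\mathbf v_i$, so $\ell_{\mathbf a}$ has at least $d$ nonzero coefficients. We can select $r$ of them with distinct $j(i)$. The product of the corresponding variables occurs in $\ell_{\mathbf a}^r$. It does not occur in $\ell_{\mathbf a'}^r$ for any other $\mathbf a'\in\mathcal A$, since $\mathbf a'$ would then agree with $\mathbf a$ in $r$ coordinates. Hence the powers $\ell_{\mathbf a}^r$, $\mathbf a\in\mathcal A$, are linearly independent. Comparing $(m/4)^r$ with \eqref{e:dim}, we get
$$s+2d\ge\frac{d\sqrt m}{4e}>\frac{d\sqrt m}{11},$$
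contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Set $d=\lfloor(U/L+1)/2\rfloor$, $k=2d-1$ and $m=\lfloor M/(2k)\rfloor$. Then $kL\le U$ and $d\ge U/(3L)$. If $m<44^2$, then $M=O(U/L)$, so $\sqrt{ULM}=O(U)$ and the claim follows from Proposition \ref{p:regions}. Assume that $m\ge44^2$, and take $\theta,\delta$ from Lemma \ref{l:window} for
$$s=d\Big\lfloor\frac{\sqrt m}{11}-2\Big\rfloor\ge\frac{d\sqrt m}{44}.$$

For $1\le i\le k$ and $1\le a\le m$, let $\rho$ be constant on the segment $im+a+[-\frac14,\frac14]$, with the value $\theta_{i,a}+a$ for odd $i$ and $\theta_{i,a}$ for even $i$. Extend $\rho$ linearly between these segments and by constants beyond them. It has at most $2km\le M$ breakpoints. Define
$$T(\mathbf x)=\frac{2m}\delta\Big(\mathbf x-\sum_{i=1}^k\rho(im+x_{j(i)})\mathbf v_i\Big).$$
The window with index $\mathbf a$ lies in $\mathbf a+[-\frac14,\frac14]^d$, where the sum equals $\mathbf c_{\mathbf a}(\theta)$. So $T$ maps every window affinely onto the cube $Q=[-2m,2m]^d$, which contains all the windows. Let $f:Q\to\mathbb R$ be the first coordinate of the iterate $T^L$. It is implemented by a $\rho$-network with $L$ hidden layers of $k$ units.

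We claim that for any ReLU network with at most $ls$ units there is a cube $Q'\subset Q$ on which all its units are affine and which $T^l$ maps affinely onto $Q$. This is trivial for $l=0$. For $l>0$, Lemma \ref{l:window} gives a window on which the first $s$ units (or all of them, if there are fewer) are affine. On this window, absorb them into the weights of the later units and take $T(\mathbf x)$ as the new input. We obtain a network on $Q$ with at most $(l-1)s$ units, and the claim follows by induction.

Suppose now that a network $\widetilde f$ with fewer than $Ls$ units approximates $f$ with error at most $1$. Add the unit $\sigma(\widetilde f)$ and apply the claim with $l=L$. On the resulting cube both $\widetilde f$ and $\sigma(\widetilde f)$ are affine. But $f$ takes the values $\pm2m$ there, so $\widetilde f$ changes sign, which is impossible. Since $m\ge M/(8d)$, we conclude that
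$$\mathcal N(f,1)\ge Ls\ge\frac{L}{44}\sqrt{\frac{dM}8}\ge\frac{\sqrt{ULM}}{44\sqrt{24}}.$$
\end{proof}

Theorems \ref{t:upper} and \ref{t:lower} and Proposition \ref{p:regions} together prove \eqref{e:main}.

\section{Discussion}\label{sec:discus}

\paragraph{Wide vs.\ narrow networks.} In terms of the average width $k=U/L$, formula \eqref{e:main} says that a $\rho$-unit is worth, in the worst case,
$$\Theta\big(\sqrt{M/k}+\ln(M+1)\big)$$
ReLU units. At bounded width, replacing the units one by one with the two-layer construction is optimal up to a constant, whatever the depth. Once $k\ge M/\ln^2(M+1)$ the rate is logarithmic. By Proposition \ref{p:regions}, its order is then the same for all activation functions with $M$ breakpoints: an arbitrary spline is worth no more than a regular sawtooth.

\paragraph{Parallel vs.\ sequential evaluations.} For $k\le M/\ln^2(M+1)$, the worst-case cost of $k$ parallel evaluations of one spline is $\Theta(\sqrt{kM})$. If each argument may depend on the preceding values, the worst-case cost is $\Theta(k\sqrt M)$ for every $k$. This last case of Theorem \ref{t:lower} uses only one input.

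\paragraph{Exact vs.\ approximate simulation.} Our lower bounds apply in particular to exact simulation. They are attained exactly at bounded width, by Proposition \ref{p:form}, and at width at least $(M+1)^{c_1}$, by Theorem \ref{t:exact}. For intermediate widths we obtain the optimal size with arbitrarily small error, but the weights grow as the error tends to zero. We do not know whether \eqref{e:main} holds for exact simulation in this range.

\paragraph{Conclusion.} We have determined, up to absolute constants, how many units a piecewise linear activation function can save in comparison with the ReLU. Our simulations increase the depth and use dense connections between non-neighboring layers, and our hard examples have input dimension growing with the width. It would be interesting to find the corresponding rates when the depth must be preserved, when connections are counted, or when the input dimension is fixed.

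\end{document}
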